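# Best of Both Worlds Model Selection by Betting on Base Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacchiano, Dann and Gentile (2022) showed that a meta-algorithm over nested policy classes can achieve, with high probability, both an adversarial model selection bound and polylogarithmic pseudo-regret in stochastic environments with a gap. We give a short proof of this theorem through a different meta-algorithm. Each base learner is sampled at a fixed rate and bets against a leading policy. When it has lost enough, it is restarted at a lower rate. This one device replaces linked actions, pairwise elimination, gap estimation and the adversarial fallback. The proof uses only the inequalities of Ville and Azuma–Hoeffding. It also removes the extendability assumption and slightly improves both bounds.

## 1 Introduction

A bandit learner rarely knows in advance how hard its problem is. Two kinds of guarantees address this.

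**Best-of-both-worlds guarantees**, introduced by Bubeck and Slivkins (2012), ask for regret of order $\sqrt t$ against an adversary and for polylogarithmic regret when the rewards are stochastic.

**Model selection guarantees**, as in Agarwal et al. (2017), ask for regret governed by the least complex of $M$ base learners that suits the environment.

The main theorem of Pacchiano, Dann and Gentile (2022), henceforth PDG, provides both at once, with high probability. Its proof analyzes three procedures. The first eliminates base learners by pairwise tests, after giving each learner extra actions that imitate the learners above it. The second adds a gap estimator with confidence bounds, and restarts whenever the candidate for the best policy changes. The third exploits the candidate, and hands control to the first if the gap estimate is contradicted.

We obtain the theorem from a single device, which we call a *trial*. A trial runs a base learner with a regret budget and compares it with a leading policy. If the learner falls behind by a large multiple of its budget, it gets a new trial with twice the budget, which is cheaper to sample. We never need to know why it fell behind. If it was mis-specified, sampling it less is the right response. If it was well specified, the leader has earned negative regret, and this pays for the larger budget. The same argument handles model selection and exploitation, and it yields one regret inequality from which both bounds follow.

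PDG state their theorem for their own meta-algorithm, Arbe-Gap. We prove its full guarantee, under weaker assumptions, for a new meta-algorithm with the same access to the base learners. The change of algorithm is the source of the simplification, and we make no claim about Arbe-Gap itself.

**Related work.** From PDG we keep the setting, the two-phase outline and the form of the exploitation rates. We also keep sampling rates inversely proportional to squared complexity, which come from regret balancing (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020). Like PDG, we follow Wei et al. (2022) in testing a frequently played policy against a learner that is forbidden to play it. Using an earlier lead to pay for the late detection of an adversary goes back to Bubeck and Slivkins (2012). Cancelling a base learner's regret with a negative term is central to Agarwal et al. (2017).

Our leader is chosen by the ML-Prod rule of Gaillard et al. (2014), applied to importance-weighted estimates, with inactive trials treated as sleeping experts (Freund et al., 1997). Its weights also serve as test statistics, as in testing by betting (Waudby-Smith and Ramdas, 2024).

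The closest later work that we know is the black-box reduction of Dann et al. (2023). It bounds expected regret for a single class and requires stability under adaptively varying sampling rates, so it does not give the theorem considered here. We know of no earlier proof other than that of PDG.

## 2 Problem Setting and Assumptions

A policy maps contexts to distributions over actions. We are given nested classes $\Pi_1\subseteq\dots\subseteq\Pi_M$ with $|\Pi_M|\ge2$, and base learners $\mathbb A_1,\dots,\mathbb A_M$, where $\mathbb A_j$ proposes policies in $\Pi_j$.

In round $t$ the learner picks $\pi_t\in\Pi_M$. At the same time the environment, which may use the past, picks a context $x_t$ and a reward function $r_t$ with values in $[0,1]$. The learner sees $x_t$, plays $a_t\sim\pi_t(\cdot\mid x_t)$ and observes $r_t(a_t,x_t)$. With $u_t(\pi)=\mathbb E_{a\sim\pi(\cdot\mid x_t)}r_t(a,x_t)$, the regret is
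$$\operatorname{Reg}(t)=\sup_{\pi\in\Pi_M}\sum_{s\le t}\big(u_s(\pi)-r_s(a_s,x_s)\big).$$

The environment is *stochastic with gap* $\Delta>0$ if each $u_t(\pi)$ has a fixed conditional mean $\mu(\pi)$ given the past, and some $\pi_\star\in\Pi_M$ satisfies $\mu(\pi)\le\mu(\pi_\star)-\Delta$ for all other $\pi\in\Pi_M$. In that case
$$\operatorname{PseudoReg}(t)=\sum_{s\le t}\big(\mu(\pi_\star)-\mu(\pi_s)\big).$$

**Definition (h-stability, PDG).** Start a fresh copy of a learner with parameters $\rho\in(0,1]$ and $\delta'\in(0,1)$. In every round it draws an action $a'_s$ from its proposed policy. With probability $\rho$, independently of everything else, it is fed $r_s(a'_s,x_s)/\rho$, and otherwise it is fed $0$. The learner is *h-stable against $\Pi'$ with constant $R$* if, with probability at least $1-\delta'$, for all $m$ its first $m$ rounds satisfy
$$\sup_{\pi\in\Pi'}\sum_s\big(u_s(\pi)-r_s(a'_s,x_s)\big)\le R\sqrt{\frac m\rho\ln\frac m{\delta'}}.$$

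As in PDG, this is understood to hold for each copy that the meta-algorithm starts, conditionally on the history at its start.

**Assumption.** Numbers $1\le R_1\le\dots\le R_M$ are known, and the following hold.

1. For some unknown $i_\star\le M$, the learner $\mathbb A_{i_\star}$ is h-stable against $\Pi_M$ with constant $R_{i_\star}$.
2. For every $\hat\pi\in\Pi_M$, the learner $\mathbb A_M$ run on $\Pi_M\setminus\{\hat\pi\}$ is h-stable against that class with constant $R_M$. We call this learner $\mathbb A_{M+1}$ and put $R_{M+1}=R_M$.

PDG use both conditions, the second for gap estimation and exploitation. They also require *extendability*, which means stability after adding actions with arbitrary rewards. We do not need it.

Throughout, $O(\cdot)$ hides only absolute constants, $\delta\le1/2$, and $L_x=\ln(x/\delta)$. For $x\ge2$ we have $1<L_x\le L_{2x}\le\frac32L_x$, and $x/L_x$ is increasing.

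### 2.1 The target guarantee

Let $R(\Pi)\ge1$ denote PDG's complexity of a class, which is monotone under inclusion. Let $\tilde R_1\le\dots\le\tilde R_M$ be the complexities of their extended classes. Their theorem states that, with probability $1-\operatorname{poly}(M)\delta$, for all $t\ge M^2$,
$$\operatorname{Reg}(t)=O\left(\Big(M+\ln t+\frac{\tilde R_{i_\star}}{\tilde R_1}\sqrt{i_\star}\Big)\tilde R_{i_\star}\sqrt{t(\ln t+i_\star)L_t}\right),\tag{1}$$
and, in a stochastic environment with gap $\Delta$,
$$\operatorname{PseudoReg}(t)=O\left(\frac{R(\Pi_M)^2}{\Delta}L_t\ln t+\frac{\tilde R_{i_\star}^2\tilde R_M^2}{\tilde R_1^2}\,\frac{M^2i_\star}{\Delta}\ln^2\frac{M\tilde R_M}{\Delta\delta}\right).\tag{2}$$

## 3 Adversarial Model Selection Using Trials

**Trials.** A trial $(j,\varepsilon,N)$ has a learner $j$, a tolerance $\varepsilon$ and a horizon $N$. Its *budget*, *sampling rate* and *step size* are
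$$B=\varepsilon N,\qquad \rho=\frac{R_j^2L_N}{\varepsilon^2N},\qquad \eta=\frac{L_N}{B}.$$
It runs a fresh copy of $\mathbb A_j$ with parameters $(\rho,\delta/N)$ for at most $N$ rounds. The rate is chosen so that an h-stable copy has regret $O(B)$.

The trial also keeps a *wealth* $W$, initially $1$, and a *score* $S=(\ln W)/L_N$. It is *lost* as soon as $S\le-80$. Each learner has at most one running trial, so we index running trials by $j$.

> **Algorithm 1: one round.**
>
> 1. Each running trial proposes a policy $\pi_t^j$. A *leader* $\lambda_t\in\Pi_M$ is chosen as specified in Algorithm 2.
> 2. Independently draw $b_t$, equal to $j$ with probability $\rho_j$ and to $0$ with probability $\rho_0=1-\sum_j\rho_j$.
> 3. Observe $x_t$. Each copy draws $a_t^j\sim\pi_t^j(\cdot\mid x_t)$. If $b_t=j\ge1$, set $\pi_t=\pi_t^j$ and play $a_t^j$. If $b_t=0$, play according to $\pi_t=\lambda_t$.
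> 4. Feed $\mathbf 1\{b_t=j\}\,r_t(a_t,x_t)/\rho_j$ to copy $j$, and update
> $$W_j\leftarrow W_j(1+\eta_jg_t^j),\qquad g_t^j=r_t(a_t,x_t)\Big(\frac{\mathbf 1\{b_t=j\}}{\rho_j}-\frac{\mathbf 1\{b_t=0\}}{\rho_0}\Big).$$

**Choosing the leader.** Up to an additive constant, the score is the learner's advantage over the leader in units of $B$ (Lemma 4). If the leader follows trial $j$ with probability proportional to $\eta_jW_j$, the total wealth is a martingale. No score can then become large (Lemma 5).

**Doubling the budget.** A lost trial is replaced by one with twice the budget. For an h-stable learner, each lost trial certifies that the leader's regret during it was at most $-66B$. The current trial contributes at most 22 times its own budget. The total is therefore at most 22 times the *first* budget, and it is negative once any trial has been lost (Lemma 6).

## 4 Model Selection with Best of Both Worlds Guarantees

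Define
$$\varepsilon_j(n)=\frac{2jR_j^2}{R_1}\sqrt{\frac{L_n}n}\quad(1\le j\le M+1),\qquad G=\frac{i_\star R_{i_\star}^2}{R_1}+R_1\ln(2M).$$

> **Algorithm 2.** Choose any candidate $\hat\pi\in\Pi_M$. For $n=2,4,8,\dots$, run *epoch $n$* as follows.
>
> **First phase (exactly $n$ rounds).**
> - Start the trial $(j,\varepsilon_j(n),n)$ for each $j\le M+1$ with $\varepsilon_j(n)\le\frac12$.
> - In each round let $\lambda_t=\pi_t^j$ with probability proportional to $\eta_jW_j$. If there are no trials, let $\lambda_t=\hat\pi$.
> - Replace a lost trial $(j,\varepsilon,n)$ by $(j,2\varepsilon,n)$. Stop all trials when the phase ends.
>
> **Second phase (only if $\mathbb A_{M+1}$ lost a trial in the first).**
> - Start the trial $(M+1,\varepsilon_{M+1}(n),n)$. In each round let $\lambda_t=\hat\pi$.
> - Replace a lost trial $(M+1,\varepsilon,N)$ by $(M+1,\varepsilon,2N)$.
> - End the phase when a trial has $S>7$, or completes its $N$ rounds without being lost.
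>
> Finally, let $\hat\pi$ be a policy played most often in the first phase.

**Theorem 1.** *Under the Assumption, with probability at least $1-100M\delta$, Algorithm 2 satisfies for all $t\ge2$*
$$\operatorname{Reg}(t)=O\Big((G+R_1\ln t)\sqrt{tL_t}\Big).$$
*If the environment is stochastic with gap $\Delta$, then on the same event*
$$\operatorname{PseudoReg}(t)=O\left(\frac{R_M^2}{\Delta}\Big(L_t\ln t+\frac{MG}{R_1}\ln\frac{MR_M}{\Delta\delta}\Big)\right).$$

To recover PDG's theorem, take $R_j=\min\{\tilde R_j,R(\Pi_M)\}$, scaled by the absolute constant in their definition of h-stability. Their hypotheses then imply our Assumption, with their $i_\star$. Moreover $R_{i_\star}/R_1\le\tilde R_{i_\star}/\tilde R_1$.

Bound (1) now follows from $i_\star\le\sqrt{i_\star(\ln t+i_\star)}$ and $\ln(2M)\le M$. Bound (2) follows from $MG/R_1\le2M^2i_\star R_{i_\star}^2/R_1^2$. At $t=1$ both regrets are at most $1$.

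The proof of Theorem 1 is in Appendices A–C. We first explain the role of each phase.

### 4.1 First Phase: Selection

The leader has regret $O(\varepsilon_{i_\star}(n)n)$ by the doubling argument of Section 3. Sampling a trial instead of the leader costs $O(R_j^2L_N/\varepsilon)$, whether or not its learner is well specified. Since $\varepsilon$ doubles, each learner's costs form a geometric series. The phase thus has regret $O(G\sqrt{nL_n})$. With a gap and large $n$, this forces the most played policy to be $\pi_\star$.

### 4.2 Second Phase: Exploitation

Following $\hat\pi$ risks a regret of $22\varepsilon_{M+1}(n)n$ against the other policies. This depends on $R_M$ and would be too large on its own. However, the trial lost in the first phase has already earned the same amount of negative regret against exactly those policies.

When the phase ends, the next epoch simply begins. In a stochastic environment the phase never ends once $\varepsilon_{M+1}(n)$ is a small multiple of $\Delta$.

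## 5 Conclusions

Best-of-both-worlds model selection follows from one rule: restart a learner that has fallen behind, with twice the budget. Since no learner is ever declared mis-specified, negative regret causes no difficulty and extendability is unnecessary. We have not optimized the constants. Like PDG, we need a unique optimal policy and a stable learner for the largest class with one policy removed.

## References

- Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. STOC, 1997.
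- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. COLT, 2014.
- A. Pacchiano, C. Dann and C. Gentile. Best of both worlds model selection. NeurIPS, 2022. arXiv:2206.14912.
- A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.
- C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.

## Appendix A. Proof of Theorem 1

We treat regret and pseudo-regret together by working in either of two *views*.

- **Adversarial view** (any environment). Put $v_t=u_t$, and call every $\pi\in\Pi_M$ a *comparator*. The expectation $\mathbb E_t$ conditions on the past, the proposals $\pi_t^j$, the leader $\lambda_t$, and $(x_t,r_t)$.
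- **Stochastic view** (stochastic environments with a gap). Put $v_t=\mu$, and let $\pi_\star$ be the only comparator. Now $\mathbb E_t$ conditions on the same variables except $(x_t,r_t)$.

In both views, the reward of an action drawn from $\pi_t^j$ or $\lambda_t$ has $\mathbb E_t$-mean $v_t(\pi_t^j)$ or $v_t(\lambda_t)$, respectively.

Write $H=2(M+1)R_M^2/R_1$ and $\varepsilon(n)=\varepsilon_{M+1}(n)=H\sqrt{L_n/n}$. Then $G\le H$ and $\varepsilon(2)>1$. At least $n-2$ rounds precede epoch $n$, so $n\le2t$ if it has begun by round $t$.

Appendix B constructs an event $\mathcal E$ of probability at least $1-30(M+2)\delta$ and proves the next two lemmas.

**Lemma 2 (Regret per epoch).** *On $\mathcal E$, in either view, let $\pi$ be a comparator and let $I$ be an initial segment of epoch $n$ that ends by round $t\ge2$. Then*
$$\sum_{s\in I}\big(v_s(\pi)-v_s(\pi_s)\big)\le300\,G\sqrt{nL_n}+O\Big(\frac{R_M^2L_t\ln t}{\varepsilon(n)}\Big).$$
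*The last term is absent if $I$ lies in the first phase.*

**Lemma 3 (The last epoch).** *On $\mathcal E$, in a stochastic environment with gap $\Delta$, an epoch $n$ with $\varepsilon(n)\le\Delta/1200$ never ends.*

**Proof of Theorem 1.** Let round $t$ lie in epoch $n$. Both $\sqrt{nL_n}$ and $1/\varepsilon(n)$ grow by a factor of at least $\sqrt{4/3}$ from one epoch to the next. Summing Lemma 2 over epochs therefore gives, for every comparator $\pi$,
$$\sum_{s\le t}\big(v_s(\pi)-v_s(\pi_s)\big)=O\Big(G\sqrt{nL_n}+\frac{R_M^2L_t\ln t}{\varepsilon(n)}\Big).\tag{3}$$

*Adversarial view.* Since $n\le2t$, we have
$$R_M^2/\varepsilon(n)\le R_1\sqrt{n/L_n}\le R_1\sqrt{2t/L_t}.$$
So the right side of (3) is $O((G+R_1\ln t)\sqrt{tL_t})$.

It remains to add $\sum_{s\le t}(u_s(\pi_s)-r_s(a_s,x_s))$. Its terms are martingale differences, each conditionally confined to an interval of length one. By the Azuma–Hoeffding inequality, the sum exceeds $\sqrt{tL_t}$ with probability at most $e^{-2L_t}=\delta^2/t^2$. A union bound over $t$ costs at most $\delta$, and $30(M+2)\delta+\delta\le100M\delta$.

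*Stochastic view.* Either $n=2$, or epoch $n/2$ has ended. In the latter case Lemma 3 gives $\varepsilon(n)\ge\varepsilon(n/2)/\sqrt2>\Delta/1700$. The bound $\varepsilon(n)>\Delta/1700$ also holds for $n=2$. Using $L_n\le\sqrt{n/\delta}$,
$$\sqrt{\frac n\delta}\le\frac n{\delta L_n}=\frac{H^2}{\delta\,\varepsilon(n)^2}\le\frac{(1700H)^2}{\delta\Delta^2}.$$
Hence $L_n=O\big(\ln\frac{MR_M}{\Delta\delta}\big)$. Finally $\sqrt{nL_n}=HL_n/\varepsilon(n)$, so the right side of (3) is $O\big((GHL_n+R_M^2L_t\ln t)/\Delta\big)$. This is the stated bound. ∎

## Appendix B. Analysis of Trials

### B.1 Deterministic properties

The first trial of learner $j$ in a phase has $\rho=R_1^2/(4j^2R_j^2)\le1/(4j^2)$, and replacements only lower $\rho$. Hence $\rho_0\ge\frac12$. Writing $L=L_N$, every trial satisfies
$$\frac\eta\rho=\frac\varepsilon{R_j^2},\qquad\frac{N\eta^2}\rho=\frac L{R_j^2}\le L,\qquad B^2=\frac{R_j^2NL}\rho\ge N.\tag{4}$$

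Suppose $\varepsilon\le\frac12$. Then $|\eta g_t^j|\le\eta/\rho\le\frac12$, so the score moves by at most $1$ per round. Also $g_t^j\ge-2$ and $\eta\le\frac18$, so the score falls by at most $4\eta/L=4/B$ per round. Therefore
$$\text{a lost trial has lasted at least }20B\text{ rounds.}\tag{5}$$

In particular, a trial lost in a first phase has $\varepsilon\le\frac1{20}$. By induction, every trial has $\varepsilon\le\frac12$. It follows that $S\ge-81$ always, and that $S\le8$ in second phases.

In the first phase of epoch $n$, budgets double and lie in $[\sqrt n,n/2]$. Each learner thus has at most $\log_2n$ trials there. A given horizon $N$ also occurs at most once in the second phase of each epoch $n\le N$. So the trials of horizon $N$ fit into $(M+2)\log_2N$ predetermined *slots*, and
$$\sum_{\text{slots}}\frac\delta N=(M+2)\,\delta\sum_{k\ge1}k2^{-k}=2(M+2)\delta.\tag{6}$$

### B.2 The good event

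Say that learner $j$ *covers* a comparator $\pi$ if $j=i_\star$, or if $j=M+1$ and $\pi\ne\hat\pi$. For a trial of learner $j$, put $d_t=v_t(\pi_t^j)-v_t(\lambda_t)$.

**Lemma 4 (One trial).** *Fix a view and a trial $(j,\varepsilon,N)$. With probability at least $1-7\delta/N$ given the history at its start, the following hold for every initial segment of the trial. Sums run over the segment, and $S$ is the score at its end.*

*(a) $\big|\sum d_t-SB\big|\le7B$.*

*(b) The cost of the trial, defined as $-\sum\mathbf 1\{b_t=j\}d_t$, is at most $93R_j^2L_N/\varepsilon$.*

*(c) For every comparator $\pi$ covered by $j$, $\ \sum(v_t(\pi)-v_t(\lambda_t))\le(S+14)B$.*

*Proof.* We apply the concentration bound of Lemma 7 three times with $L=L_N$, setting $X_t=0$ after the trial stops. Each application fails with probability at most $2\delta/N$. In (c), h-stability fails with probability at most $\delta/N$.

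(a) Let $y_t=\eta g_t^j$. Then $\mathbb E_ty_t=\eta d_t$ and $\mathbb E_ty_t^2\le\eta^2(1/\rho+1/\rho_0)\le2\eta^2/\rho$. By (4), $\sum\mathbb E_ty_t^2\le2L$.

Take $X_t=\ln(1+y_t)$, so that $\sum X_t=LS$. Since $|y_t|\le\frac12$, we have $X_t^2\le2y_t^2$ and $|X_t-y_t|\le y_t^2$. Lemma 7 gives $|LS-\eta\sum d_t|\le5L+2L$. Divide by $\eta=L/B$.

(b) Take $X_t=(\eta/\rho)\mathbf 1\{b_t=j\}d_t$. Then $|X_t|\le\frac12$, $\mathbb E_tX_t=\eta d_t$ and $\sum\mathbb E_tX_t^2\le L$. By Lemma 7 and (a),
$$-\sum X_t\le-\eta\sum d_t+5L\le(12-S)L\le93L.$$
Multiply by $\rho/\eta=R_j^2/\varepsilon$.

(c) Write
$$v_t(\pi)-v_t(\lambda_t)=\big[u_t(\pi)-r_t(a_t^j,x_t)\big]+\xi_t+d_t,$$
where $\xi_t=v_t(\pi)-u_t(\pi)+r_t(a_t^j,x_t)-v_t(\pi_t^j)$. By h-stability and (4), the bracketed terms sum to at most $R_j\sqrt{(N/\rho)\ln(N^2/\delta)}\le\sqrt2B$.

The sequence $\xi_t$ is the same for all comparators, because $v_t=u_t$ in the adversarial view and there is only one comparator in the stochastic view. It satisfies $\mathbb E_t\xi_t=0$ and $|\xi_t|\le2$. Since $\eta\le\frac18$ and $N\eta^2\le L$, Lemma 7 applies to $X_t=\eta\xi_t$ and gives $\sum\xi_t\le5B$. Finally, $\sum d_t\le(S+7)B$ by (a). ∎

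**Lemma 5 (Scores in the first phase).** *With probability at least $1-(M+1)(\log_2n)\delta/n$, all scores stay at most $1$ during the first phase of epoch $n$.*

*Proof.* Let $\Phi$ be the total wealth of the $(M+1)\log_2n$ slots of this phase. A slot holds wealth $1$ until its trial starts, and keeps its final wealth after the trial stops. For running trials let $p_j\propto\eta_jW_j$ be the leader's probabilities. Given the past, the proposals and $(x_t,r_t)$, the expected increment of $\Phi$ is
$$\sum_j\eta_jW_j\Big(u_t(\pi_t^j)-\sum_kp_ku_t(\pi_t^k)\Big)=0.$$
Thus $\Phi$ is a nonnegative martingale starting at $(M+1)\log_2n$. By Ville's inequality it stays below $n/\delta=e^{L_n}$ with the stated probability, and then so does every wealth. ∎

Let $\mathcal E$ be the event that the conclusions of Lemma 4 hold for all trials in each applicable view, and that of Lemma 5 holds for all epochs. Each slot contributes at most $(7+7+1)\delta/N$ to the failure probability. By (6), $\Pr(\mathcal E)\ge1-30(M+2)\delta$. The rest of this appendix is deterministic on $\mathcal E$.

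### B.3 Lost trials pay for the next one

**Lemma 6.** *Suppose learner $j$ takes part in a phase of epoch $n$ and covers $\pi$. Let $B_0=\varepsilon_j(n)n$. On every initial segment of the phase,*
$$\sum\big(v_t(\pi)-v_t(\lambda_t)\big)\le22B_0.$$
*If $j$ has lost a trial in that segment, the sum is at most $-22B_0$.*

*Proof.* The segment consists of $K\ge0$ lost trials of $j$, followed by one more trial, possibly empty. Their budgets are $B_0,2B_0,\dots,2^KB_0$. The lost trials have $S\le-80$. The last has $S\le8$, by Lemma 5 in a first phase and by Section B.1 in a second. Lemma 4(c) bounds the sum by
$$-66(2^K-1)B_0+22\cdot2^KB_0=(66-44\cdot2^K)B_0.$$
This is $22B_0$ for $K=0$ and at most $-22B_0$ for $K\ge1$. ∎

### B.4 Proof of Lemma 2

The sum to be bounded equals the leader's regret $\sum_{s\in I}(v_s(\pi)-v_s(\lambda_s))$ plus the costs of all trials in $I$.

*The leader's regret is at most $22\varepsilon_{i_\star}(n)n$.* Within the first phase this is Lemma 6 for $i_\star$. If $i_\star$ does not take part, then $\varepsilon_{i_\star}(n)>\frac12$ and the bound is trivial.

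Now suppose $I$ reaches the second phase. If $\pi=\hat\pi$, that phase adds nothing. If $\pi\ne\hat\pi$, apply Lemma 6 to learner $M+1$ in both phases. It lost a trial in the first, so the total is at most $-22\varepsilon(n)n+22\varepsilon(n)n=0$.

*Costs in the first phase.* By Lemma 4(b), they total at most
$$\sum_{j=1}^{M+1}\sum_{k\ge0}\frac{93R_j^2L_n}{2^k\varepsilon_j(n)}=93R_1\sqrt{nL_n}\sum_{j=1}^{M+1}\frac1j\le279R_1\ln(2M)\sqrt{nL_n}.$$
Adding $22\varepsilon_{i_\star}(n)n=44(i_\star R_{i_\star}^2/R_1)\sqrt{nL_n}$ gives at most $300G\sqrt{nL_n}$.

*Costs in the second phase.* By (4) and (5), a trial lost by round $t$ has $N\le B^2\le t^2$. The first horizon is $n\le2t$, so all horizons are at most $2t^2$. There are thus $O(\ln t)$ trials, each with $L_N\le2L_t$. By Lemma 4(b), each costs $O(R_M^2L_t/\varepsilon(n))$. ∎

### B.5 Proof of Lemma 3

We use the stochastic view. Let $\varepsilon=\varepsilon(n)\le\Delta/1200$. Then $n>2$, and all learners take part in the first phase because $\varepsilon_j(n)\le\varepsilon\le\frac12$.

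*The candidate is $\pi_\star$.* By Lemma 2, the first phase of epoch $n/2$ had pseudo-regret less than
$$300H\sqrt{nL_n}=300\varepsilon n\le\Delta n/4.$$
So $\pi_\star$ was played in more than half of its $n/2$ rounds. Consequently, in epoch $n$ every proposal of $\mathbb A_{M+1}$ has mean at most $\mu(\pi_\star)-\Delta$.

*The second phase starts.* Otherwise the first trial of $\mathbb A_{M+1}$, with $B=\varepsilon n$, runs for $n$ rounds without being lost. By Lemma 6 for $i_\star$, it has
$$\sum d_t\le-\Delta n+\sum\big(\mu(\pi_\star)-\mu(\lambda_t)\big)\le-1200B+22B.$$
Lemma 4(a) then gives $S<-80$, a contradiction.

*The second phase never ends.* Here $\lambda_t=\pi_\star$, so $d_t\le-\Delta$. After $m$ rounds of a trial with horizon $N$, Lemma 4(a) gives $S\le7-1200m/N$. The score never exceeds $7$, and the trial is lost by its $N$-th round. ∎

## Appendix C. A Technical Lemma

Ville's (1939) inequality states that a nonnegative supermartingale starting at $z$ ever reaches $c>0$ with probability at most $z/c$. The following consequence is standard.

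**Lemma 7.** *Let $(X_t)$ be adapted to a filtration, and let $\mathbb E_t$ denote conditional expectation given the preceding $\sigma$-field. Suppose that $|X_t|\le1$ and $\sum_t\mathbb E_tX_t^2\le4L$ almost surely. Then, with probability at least $1-2e^{-L}$,*
$$\Big|\sum_{s\le t}(X_s-\mathbb E_sX_s)\Big|\le5L\quad\text{for all }t.$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$, so $\mathbb E_se^{X_s}\le\exp(\mathbb E_sX_s+\mathbb E_sX_s^2)$. Hence $\exp\sum_{s\le t}(X_s-\mathbb E_sX_s-\mathbb E_sX_s^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $e^L$ with probability at least $1-e^{-L}$, which gives the upper bound. Apply the same argument to $-X_t$ for the lower bound. ∎
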